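# Convex Multi-Stage Stochastic Optimization in Quasi-Polynomial Time with Slightly Augmented Ramp Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Scheduling many slow generators over many periods under uncertainty is a convex multi-stage stochastic optimization problem whose stages are coupled by ramp limits. The guarantees available for such problems are exponential in the number of stages, the number of state variables, or the inverse accuracy. In this work, all three exponential dependences are removed by allowing the ramp limits to be exceeded by a small fixed fraction. The problems considered have $T$ stages, $n$ state variables, convex $L$-Lipschitz costs, and an arbitrary exogenous process that can be simulated conditionally on its history. For $\eta\in(0,1]$, an algorithm is presented that always stays within $1+\eta$ times the ramp limits, and whose expected cost is at most $\epsilon$ above the optimal value for the original limits. It requires $\exp(O(\eta^{-1}\log^2T\,\log^2Z))$ simulator calls, subgradient evaluations and arithmetic operations, where $Z=2nT(1+L/\epsilon)$. Lower bounds show that, for $n\ge T^4$, the exponent must be at least linear in $\min\{T,1/\eta\}$, and that no fixed augmentation gives a polynomial number of simulator calls. For generator dispatch on a DC network with priced imbalances, the algorithm also gives a policy that respects the original limits and attains a $1-\eta$ fraction of the optimal savings from ramping, up to $\epsilon$.

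## 1 Introduction

Large thermal units can change their output by only a small part of their range in one dispatch period. Their positions must therefore be chosen long before the renewable production that they will have to balance is known [16]. Tinoco De Rubira, Roald & Hug formulated this task as a convex multi-stage stochastic optimization problem with hundreds of ramp-limited generators and continuous, stage-wise dependent uncertainty [21]. Following Cheung & Powell [5], they started from a tractable model and corrected its slopes with sampled information. Their analysis covers finite scenario trees and their experiments cover eight stages. They regarded the continuous case as theoretically intractable because of its nested expectations, and left for future work the use of models of limited depth on long horizons. This raises the question of how many levels of nested expectations a ramp-constrained problem actually needs.

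Existing general methods do not answer this question. Sample-average approximation, analyzed by Shapiro [19], and the dynamic stochastic approximation algorithm of Lan & Zhou [10] use one level of nesting per stage, and their bounds are exponential in $T$. Stochastic dual dynamic programming [14] avoids this when the uncertainty is stage-wise independent. Lan [9], Zhang & Sun [23] and, for random sampling, Leclère [11] obtained bounds for it that are polynomial in $T$ but exponential in the state dimension. Barros & Guigues removed the dependence on the dimension under strong convexity, with a bound exponential in $T$ [1].

The closest results are those of Zhang & Jaillet [22] and, for packing problems, Cetin, Chen & Goldberg [4]. They evaluate the iterates of a first-order method recursively, only at the histories where these are needed. This gives a total error $\epsilon T$ with $T\exp(\mathrm{poly}(1/\epsilon))$ work, provided that Lipschitz constants and domain sizes are of order one. Such bounds become exponential when the total error is held fixed. Moreover, a slow unit has a range that is large compared with its ramp limit, and shortage penalties make the Lipschitz constants large.

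In this work, the question is answered under resource augmentation, in the sense of Kalyanasundaram & Pruhs [7]. The algorithm may ramp $1+\eta$ times as fast as the optimal non-anticipative policy with which it is compared. For convex Lipschitz costs and a conditional simulator, it is shown that

$$O\big(\eta^{-1}\log^2T\,\log Z\big),\qquad Z:=2nT(1+L/\epsilon),$$

levels of nesting suffice to obtain a total error $\epsilon$. Each level multiplies the work by a polynomial in $Z$. For fixed $\eta$, the work is therefore quasi-polynomial in the horizon, the dimension, the Lipschitz constant and the inverse accuracy together. This appears to be the first such guarantee. No independence, Markov property, smoothness or strong convexity is assumed, and no basis functions are needed.

It is also shown that the result cannot be substantially improved when $n\ge T^4$. Without augmentation, $n^{\Omega(T)}$ simulator calls are necessary. With augmentation, $n^{\Omega(\min\{T,1/\eta\})}$ calls are necessary, and so are $n^{\Omega(\log T/\log\log T)}$ calls for every fixed $\eta$. These are complexity results. The constants are too large for the algorithm to be practical as stated, and nothing is claimed about the convergence of the algorithm of [21].

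Section 2 defines the problem class. Section 3 constructs a model of logarithmic depth, and Section 4 corrects it iteratively. Section 5 treats generator dispatch and Section 6 concludes. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 2 Convex Multi-Stage Problems with Bounded Moves

Let $w_1,\dots,w_T$ be exogenous random vectors, with $T\ge2$, and let $\mathcal W_t:=(w_1,\dots,w_t)$. The symbol $\|\cdot\|$ without a subscript denotes the maximum norm or its induced matrix norm. The analysis applies to problems of the form

$$
\begin{aligned}
\text{minimize}\quad&\mathbb E\sum_{t=1}^TF_t(x_t,u_t,\mathcal W_t)\\
\text{subject to}\quad&x_t=A_tx_{t-1}+B_tu_t+b_t,\qquad\|u_t\|\le1,
\end{aligned}\tag{1}
$$

where $x_0$ is given and $x_t,u_t\in\mathbb R^n$ are functions of $\mathcal W_t$. The optimal value is denoted by $J^*$. All data are Borel measurable, and the following assumptions are made.

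**Assumption 1 (Costs).** *Each $F_t(\cdot,\cdot,\mathcal W_t)$ is convex and $L$-Lipschitz on $\mathbb R^{2n}$. The stage costs of the policy $u\equiv0$ are integrable.*

**Assumption 2 (Dynamics).** *The quantities $A_t$, $B_t$ and $b_t$ are functions of $\mathcal W_t$, with $\|A_t\|\le1$ and $\|B_t\|\le1$.*

**Assumption 3 (Access).** *Given any history $\mathcal W_{t-1}$, a simulator returns an independent draw from the conditional law of $w_t$. Given $\mathcal W_t$, the data $(A_t,B_t,b_t)$ and a subgradient of $F_t$ at any point can be evaluated.*

An *operation* is one such call or one elementary real operation, including exponentials, logarithms and square roots. An algorithm observes $w_t$ at stage $t$ and then computes $(x_t,u_t)$, so it never writes down a whole policy. It may be randomized, and its expected cost includes this randomness. It has *tolerance* $\eta$ if, on every run and at every stage,

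$$\|u_t\|\le1,\qquad\|x_t-A_tx_{t-1}-B_tu_t-b_t\|\le\eta.\tag{2}$$

Problem (1) is called *ramp-constrained* if $A_t=B_t=I$, $b_t=0$, and the costs do not depend on $u_t$. Its only constraint is then $\|x_t-x_{t-1}\|\le1$, with each coordinate measured in units of its own ramp limit. Tolerance $\eta$ then means $\|x_t-x_{t-1}\|\le1+\eta$.

The following normalization is used in describing and analyzing the algorithm. Subtracting the trajectory and the costs of the policy $u\equiv0$ gives $x_0=0$, $b_t=0$ and $F_t(0,0,\cdot)=0$. Dividing the costs by $\epsilon$ and renaming $1+L/\epsilon$ as $L$ gives $\epsilon=1$, $L\ge1$ and $Z=2nTL$.

## 3 Shallow Models

### 3.1 Background and Overview

The expectations in (1) are nested $T$ times because each stage is linked to the one before it. The "level-$\tau$" approximations of [21] keep $\tau$ of these expectations at consecutive stages, and time-block decompositions group stages on two time scales [3]. Here the links are instead placed at geometrically spaced distances.

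Since the controls move the state by at most $\ell$ in $\ell$ stages, a stage may be linked to any earlier stage by a valid constraint. Keeping one such link per stage gives a relaxation with the structure of a tree, and the depth of this tree is the number of nested expectations. Solutions of the relaxation can jump between consecutive stages, but large jumps can occur only at a few stages. Averaging over shifted trees therefore makes all jumps moderate. Averaging over shifts is taken from the averaging fixed horizon control of Lin, Liu, Wierman & Andrew [12], and the hierarchy of scales from probabilistic tree embeddings [2].

### 3.2 Model

Let $m\ge2$ and $D\ge1$ be integers with $m^D\ge T$, and set

$$S:=m^{D-1},\qquad\alpha:=2mD.$$

Fix a shift $s\in\{0,\dots,S-1\}$. The *rank* of a stage $t\ge1$ is the largest $j\le D-1$ such that $m^j$ divides $t+s$. Stage $0$ has rank $D$. The *parent* $\pi_s(t)$ is the latest stage before $t$ that has a larger rank, and $\ell_s(t):=t-\pi_s(t)$. For example, for $m=2$ and $s=0$, the ancestors of stage $7$ are $6$, $4$ and $0$.

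Each shift has its own decisions $y^s_t=(z^s_t,u^s_t)\in\mathcal Y:=[-1,1]^{2n}$. Its states are

$$x^s_0:=0,\qquad x^s_t:=A_{t,\pi_s(t)}\,x^s_{\pi_s(t)}+\ell_s(t)\,z^s_t,\tag{3}$$

where $A_{t,\tau}:=A_t\cdots A_{\tau+1}$ and $A_{t,t}:=I$. Let $y$ collect the decisions of all shifts and stages, and let $x_t(y)$ and $u_t(y)$ be the averages of $x^s_t$ and $u^s_t$ over $s$. The cost and the residuals of the model are

$$C(y):=\frac1S\sum_s\sum_tF_t(x^s_t,u^s_t,\mathcal W_t),\qquad v_t(y):=x_t(y)-A_tx_{t-1}(y)-B_tu_t(y).\tag{4}$$

Lemma 2 shows that minimizing $\mathbb E\,C(y)$ is a relaxation of (1), and that every $y$ satisfies $\|v_t(y)\|\le\alpha$.

### 3.3 Sample-Average Approximation

Consider one tree with parent map $\pi$, and let $y_{[t]}$ denote the decisions at $t$ and at its nonzero ancestors. Let $\Xi_t$ be the history up to stage $t$ of a process that these decisions do not affect. The subproblems that arise below have the form

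$$\text{minimize}\quad\mathbb E\sum_{t=1}^Tf_t(y_{[t]},\Xi_T)\tag{5}$$

over non-anticipative decisions $y_t\in\mathcal Y$. Non-anticipative means that, given $\Xi_t$, the decisions up to stage $t$ are independent of the future of the process. The costs may depend on the whole path.

Problem (5) is solved by nested sampling, as in [8] [19], but along the tree. At stage $t$, $N$ independent continuations $\Xi^{(j)}$ of the observed history are drawn. They define

$$\widehat Q_t(y_{[t]}):=\frac1N\sum_{j=1}^N\Big(f_t\big(y_{[t]},\Xi^{(j)}_T\big)+\sum_{c:\,\pi(c)=t}\ \min_{y_c\in\mathcal Y}\widehat Q^{(j)}_c(y_{[t]},y_c)\Big),\tag{6}$$

where $\widehat Q^{(j)}_c$ is built in the same way from the history $\Xi^{(j)}_c$ with fresh samples. The decision $y_t$ approximately minimizes $\widehat Q_t$, with the decisions of the ancestors fixed. The recursion has at most $D$ levels.

## 4 Multi-Scale Stochastic Hybrid Approximation

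### 4.1 Background and Overview

With $m=2$, the shallow model has tolerance $O(\log T)$. To reduce this to $\eta$, the model is kept and its slopes are corrected as functions of the exogenous path, as in [5] [21]. In [21], corrections are transferred between nearby paths by radial basis functions. Here they are recomputed on every path where they are needed, as the iterates are in [4] [22]. Each iteration then adds $D$ levels of nesting, so the number of iterations must be very small.

For this reason, the corrections use exponential weights on the residuals, in the manner of Plotkin, Shmoys & Tardos [15]. The number of iterations then depends polynomially on $\alpha/\eta$ but only logarithmically on $Z$. To make the first dependence linear, the weights also multiply a separable quadratic term. This term is Sherman's area-convex regularizer [20] (see also [6]), and it is combined with an optimistic update [17].

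### 4.2 Algorithm

Let $1/T\le\eta\le1$, $m=2$ and $D=\lceil\log_2T\rceil$. The parameters are

$$
\beta:=40\alpha,\qquad K:=\left\lceil\frac{\beta\ln(4nT^3L\beta)+2\alpha}{\eta}\right\rceil,
$$

$$
\lambda^0:=\frac K{4nT\beta},\qquad\Lambda:=KLT^2,\qquad\delta:=\frac1{128\,nT\Lambda\alpha}.\tag{7}
$$

Let $i$ range over the $2nT$ triples formed by a stage, a coordinate and a sign. The corresponding signed component of the residual is a linear form $a_i(y)=\sum_ea_{ie}y_e$, where $e$ ranges over the scalar entries of $y$. Define

$$\langle y,y'\rangle_i:=\sum_e|a_{ie}|\,y_ey'_e,\qquad\|y\|_i^2:=\langle y,y\rangle_i.$$

Policies $y^1,\dots,y^K$ and weights $\lambda_i^k$ are defined recursively, starting from $y^0:=0$ and $\lambda_i^0=\lambda_i^1:=\lambda^0$. The weights are random, since they depend on the path. On a given path, index $i$ is *active* at iteration $k$ if $\lambda_i^1,\dots,\lambda_i^k<\Lambda$. The policy $y^k$ minimizes, to within $\delta$, the expectation of

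$$\Phi^k(y):=C(y)+\sum_{i\text{ active}}\Big(\lambda^k_ia_i(y)+\lambda_i^k\|y\|_i^2-2\lambda_i^{k-1}\langle y^{k-1},y\rangle_i\Big).\tag{8}$$

The next weights are

$$\lambda_i^{k+1}:=\lambda^0\exp\Big(\frac1\beta\Big(\sum_{j=1}^ka_i(y^j)+a_i(y^k)-\|y^k\|_i^2\Big)\Big).\tag{9}$$

The correction in (8) is a sum of convex functions of single entries of $y$. Hence (8) splits into $S$ problems of the form (5), for the process

$$\Xi^{k-1}_t:=\big(\mathcal W_t,\ \text{the decisions of }y^1,\dots,y^{k-1}\text{ up to stage }t\big).$$

Each of them is solved to accuracy $\delta/S$ by the method of Section 3.3. The process $\Xi^{k-1}$ is not affected by $y^k$. It can be simulated from any history by drawing the next exogenous vector and then running $y^1,\dots,y^{k-1}$, in this order, with fresh samples.

At stage $t$ of the actual run, the algorithm computes the stage-$t$ decisions of $y^1,\dots,y^K$. With $\bar y:=K^{-1}\sum_{k=1}^Ky^k$, it outputs

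$$u_t:=u_t(\bar y),\qquad x_t:=A_tx_{t-1}+B_tu_t+\Pi_\eta\big(v_t(\bar y)\big),\tag{10}$$

where $\Pi_\eta$ clips each coordinate to $[-\eta,\eta]$. Condition (2) holds by construction.

### 4.3 Memory Requirements

The samples drawn to compute a decision can be discarded once that decision is known. At any moment, at most one recursion (6) is open for each of the $K$ iterations. The algorithm therefore stores $Z^{O(\log T)}$ numbers and exogenous vectors, uniformly over $\eta\ge1/T$.

### 4.4 Complexity

Under Assumptions 1–3, the algorithm has tolerance $\eta$ and expected cost at most $J^*+\epsilon$, and it uses $\exp(O(\eta^{-1}\log^2T\,\log^2Z))$ operations (Theorem 2). The uncorrected model gives tolerance $2D\lceil T^{1/D}\rceil$ with $Z^{O(D)}$ operations (Theorem 1). Theorem 3 gives lower bounds for all algorithms.

Table 1 compares these bounds. In each row, the exponents agree up to a power of $\log T$.

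**Table 1:** Worst-case operations for ramp-constrained problems with $n=T^4$, $L=1$, $\epsilon=1/8$ and large $T$.

| tolerance | sufficient | necessary |
|---|---|---|
| $\eta=0$ | $T^{O(T)}$ | $T^{\Omega(T)}$ |
| $1/T\le\eta\le1/2$ | $T^{O(\eta^{-1}\log^3T)}$ | $T^{\Omega(\eta^{-1}+\log T/\log\log T)}$ |
| $\eta=T^{1/k}$, fixed $k\ge2$ | $T^{O(k)}$ | $T^{\Omega(k)}$ |

## 5 Multi-Stage Optimal Generator Dispatch

### 5.1 Problem Formulation

The model of [21] has a DC network, $n$ slow generators, fast generators, and curtailable renewable sources. Only the ramp limits of the slow generators couple its stages. Let slow generator $j$ have a convex quadratic cost $\varphi_j$ and a symmetric ramp limit $\rho_j>0$. Let $x$ denote the slow outputs in units of these limits, and let $\mathcal X$ be the box given by their capacity limits, with $x_0\in\mathcal X$.

To ensure recourse, nodal imbalances of either sign are allowed at a price $\nu$, and the flow limits are assumed to admit zero flow. Let $F^0_t(x,\mathcal W_t)$ be the least cost of stage $t$ when the slow outputs are fixed at $x\in\mathcal X$. This function is convex. Any change in $x$ can be absorbed by the imbalances, so it is Lipschitz on $\mathcal X$ with constant

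$$L=\sum_{j=1}^n\rho_j\big(\nu+\max|\varphi_j'|\big),$$

where each maximum is over the range of the generator. Let $J^*(\gamma)$ be the optimal expected cost when all ramp limits are multiplied by $\gamma\ge0$. The difference $J^*(0)-J^*(1)$ is the optimal saving from ramping the slow generators.

### 5.2 Application of Proposed Algorithm

**Corollary 1.** *Suppose that loads and renewable powers are bounded and can be simulated conditionally on their history. Let $\eta\in(0,1]$ and $\epsilon>0$. Each of the following can be implemented with $\exp(O(\eta^{-1}\log^2T\,\log^2Z))$ operations, where a subgradient evaluation is the solution of a single-period convex dispatch problem:*

1. *a policy that is feasible with the ramp limits multiplied by $1+\eta$, and has expected cost at most $J^*(1)+\epsilon$;*
2. *a policy that is feasible with the original ramp limits, and has expected cost at most $J^*(1)+\eta\,(J^*(0)-J^*(1))+\epsilon$.*

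*Proof.* Define $F_t(x):=\min_{x'\in\mathcal X}\{F^0_t(x')+L\|x-x'\|\}$. This function is convex, is $L$-Lipschitz on $\mathbb R^n$, and equals $F_t^0$ on $\mathcal X$. Apply Theorem 2 to these costs, and clip the outputs to $\mathcal X$ by the coordinate-wise projection $\Pi$. Clipping does not increase any ramp. Since $\|\Pi x-x'\|\le\|x-x'\|$ for all $x'\in\mathcal X$, it also holds that $F^0_t(\Pi x)\le F_t(x)$. This proves the first statement.

For the second, apply the first to the ramp limits divided by $1+\eta$. The resulting policy respects the original limits and costs at most $J^*(1/(1+\eta))+\epsilon$. Averaging policies shows that $J^*(\cdot)$ is convex, so

$$J^*\Big(\frac1{1+\eta}\Big)\le J^*(1)+\frac{\eta}{1+\eta}\big(J^*(0)-J^*(1)\big).\qquad\square$$

The clipped Gaussian process of [21] satisfies the hypothesis. The number of slow generators and the imbalance price enter the bound only through $\log Z$.

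## 6 Conclusions

It has been shown that convex ramp-constrained problems with Lipschitz costs and a conditional simulator need only polylogarithmically many nested expectations, once the ramp limits are augmented by a fixed fraction. In high dimension, any such augmentation changes the worst-case complexity from exponential to quasi-polynomial, and none makes it polynomial.

The polylogarithmic gap in the second row of Table 1 remains open. The instances of Theorem 3 have general convex costs, so it is also open whether the costs that arise from power networks allow a polynomial bound. Finally, it would be useful to test a model with two or three time scales and a few corrections numerically.

## A Complexity Analysis

Lemmas 1–3 concern the shallow model and its solution. Lemmas 4 and 5 concern the corrections. The normalization of Section 2 is used in all proofs.

**Lemma 1.** *For every shift $s$ and stage $t\ge1$, stage $t$ has at most $D-1$ nonzero ancestors, and $\pi_s(t)$ is either $t-1$ or an ancestor of $t-1$. Moreover, $S^{-1}\sum_s\ell_s(t)\le mD$.*

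*Proof.* Ranks increase strictly from a stage to its parent, which gives the first claim. Every stage strictly between $\pi_s(t)$ and $t$ has rank at most that of $t$, and hence less than that of $\pi_s(t)$. Its parent is therefore not earlier than $\pi_s(t)$. This gives the second claim.

If $t$ has rank $j$, then $\ell_s(t)\le m^{j+1}$. For $j=D-1$, this follows from $t\le m^D$. For $j<D-1$, the $m^{j+1}$ integers before $t$ include either $0$ or a stage of rank at least $j+1$. The fraction of shifts for which $t$ has rank $j$ is at most $m^{-j}$. The average of $\ell_s(t)$ is thus at most $\sum_{j<D}m^{-j}m^{j+1}=mD$. □

**Lemma 2.** *The shallow model has the following properties.*

1. *For every $y$, $\sum_tF_t(x_t(y),u_t(y),\mathcal W_t)\le C(y)$.*
2. *For every feasible policy of (1), there is a non-anticipative $y^*$ such that $v_t(y^*)=0$ for all $t$, and $C(y^*)$ is the cost of that policy on every path.*
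3. *Each component of $v_t(y)$ is a linear form in the decisions up to stage $t$. Its coefficients depend only on $\mathcal W_t$, and their absolute values sum to at most $\alpha$.*

*Proof.* The first property is Jensen's inequality.

For the second, let $(x_t,u_t)$ be feasible. Set $u_t^s:=u_t$ and

$$z^s_t:=\frac1{\ell_s(t)}\sum_{\tau=\pi_s(t)+1}^tA_{t,\tau}B_\tau u_\tau.$$

Assumption 2 gives $\|z_t^s\|\le1$, and induction in (3) gives $x^s_t=x_t$ for all $s$ and $t$.

For the third, let $\mathcal P$ consist of those stages among $t-1$ and its ancestors that are later than $\pi_s(t)$. By Lemma 1 and (3),

$$x^s_t-A_tx^s_{t-1}-B_tu^s_t=\ell_s(t)z^s_t-\sum_{\tau\in\mathcal P}\ell_s(\tau)A_{t,\tau}z^s_\tau-B_tu^s_t,$$

and $\sum_{\tau\in\mathcal P}\ell_s(\tau)=\ell_s(t)-1$. In each component, the absolute coefficients therefore sum to at most $2\ell_s(t)$. Averaging over $s$ gives the bound $2mD$. □

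**Lemma 3.** *Consider problem (5) on a tree in which parents precede their children and each stage has at most $D-1$ nonzero ancestors. Suppose that each $f_t(\cdot,\Xi_T)$ is convex, vanishes at zero, and has computable subgradients of $1$-norm at most $\Gamma\ge1$. Suppose that one such subgradient, or one simulated stage of the process, costs at most $M$ operations. Then, for every $\delta'\in(0,1]$, the method of Section 3.3 can be run with $M(2nT\Gamma/\delta')^{O(D)}$ operations per stage so that its expected cost exceeds that of any non-anticipative policy by at most $\delta'$.*

*Proof.* Starting from the leaves, define

$$Q_t(y_{[t]},\Xi_t):=\mathbb E\Big[f_t(y_{[t]},\Xi_T)+\sum_{c:\,\pi(c)=t}V_c(y_{[t]},\Xi_c)\ \Big|\ \Xi_t\Big],\qquad V_t:=\min_{y_t\in\mathcal Y}Q_t.$$

By induction, the function inside the expectation has Lipschitz constant and absolute value at most $\Gamma$ times the size of the subtree of $t$, and hence at most $T\Gamma$. Along any non-anticipative policy, $\mathbb EQ_t=\mathbb Ef_t+\sum_{c:\,\pi(c)=t}\mathbb EV_c$. Summing over $t$ gives

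$$\mathbb E\sum_tf_t=\sum_{c:\,\pi(c)=0}\mathbb EV_c+\sum_t\mathbb E[Q_t-V_t].\tag{11}$$

The first sum on the right does not depend on the policy, and the terms of the second are non-negative. It therefore suffices to make each of these terms at most $\delta'/T$.

The vector $y_{[t]}$ ranges over a cube of dimension at most $2nT$. This cube has a $1/N$-net with at most $N^{2nT}$ points. Suppose that the estimated minima in (6) are replaced by the exact functions $V_c$. By Hoeffding's lemma and the maximal inequality on the net, the resulting average has expected uniform distance from $Q_t$ at most

$$\Delta:=\frac{2T\Gamma}N+T\Gamma\sqrt{\frac{2\ln(2N^{2nT})}N}.$$

Let $\Delta_t$ be the supremum over histories of $\mathbb E\sup|\widehat Q_t-Q_t|$. Partial minimization does not increase uniform distances, so $\Delta_t\le\Delta+\sum_{c:\,\pi(c)=t}\Delta_c$. Hence $\Delta_t\le T\Delta$.

Choose $N$ polynomial in $2nT\Gamma/\delta'$ so that $4T^2\Delta\le\delta'$, and minimize $\widehat Q_t$ to accuracy $\delta'/(2T)$. Then

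$$\mathbb E[Q_t-V_t]\le2T\Delta+\frac{\delta'}{2T}\le\frac{\delta'}T.$$

The recursion (6) draws at most $2(NT)^D$ paths. Minimizing $\widehat Q_t$ amounts to minimizing one convex function jointly over at most $2(NT)^D$ copies of $\mathcal Y$, and its subgradients have Euclidean norm at most $T\Gamma$. The projected subgradient method reaches the required accuracy in a number of steps polynomial in $(NT)^D$, $n$ and $T\Gamma/\delta'$. This gives the operation count. □

**Theorem 1.** *Under Assumptions 1–3, for every integer $D\ge1$ and every $\epsilon>0$, there is an algorithm with tolerance $2D\lceil T^{1/D}\rceil$ and expected cost at most $J^*+\epsilon$ that uses $Z^{O(D)}$ operations.*

*Proof.* Take $m=\lceil T^{1/D}\rceil$, so that $S\le2^DT$. For each shift, apply Lemma 3 to $f_t=F_t(x^s_t,u^s_t,\mathcal W_t)$ with $\Gamma=LT$ and $\delta'=1$. Output $(x_t(y),u_t(y))$. Lemma 2 gives both the tolerance and the cost. □

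Lemma 3 can also be applied to (1) itself, with $\pi(t)=t-1$ and the controls as decisions. This recovers the classical bound of $Z^{O(T)}$ operations for tolerance zero [19].

From now on, the parameters are those of Section 4.2. A feasible policy of (1) is fixed, and $y^*$ is its image under Lemma 2. Define

$$R_i^k:=\lambda_i^ka_i(y^k)+2\lambda_i^k\langle y^k,y^k-y^*\rangle_i-2\lambda_i^{k-1}\langle y^{k-1},y^k-y^*\rangle_i.$$

**Lemma 4.** *For each $k\in\{1,\dots,K\}$,*

$$\mathbb E\Big[C(y^k)-C(y^*)+\sum_{i\text{ active}}R_i^k\Big]\le\frac12.$$

*Proof.* For $\theta\in(0,1]$, the policy $y^k+\theta(y^*-y^k)$ is non-anticipative. It holds that $a_i(y^*)=0$ and $\|y^*-y^k\|^2_i\le4\alpha$, and active weights are less than $\Lambda$. The $\delta$-optimality of $y^k$ and the convexity of $C$ then give

$$-\delta\le\theta\,\mathbb E\Big[C(y^*)-C(y^k)-\sum_{i\text{ active}}R^k_i\Big]+8nT\Lambda\alpha\,\theta^2.$$

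Take $\theta=4\delta$. By (7), $\delta/\theta+8nT\Lambda\alpha\theta=1/2$. □

**Lemma 5.** *On every path, for every index $i$ and every $K'\in\{1,\dots,K\}$,*

$$\sum_{k=1}^{K'}R_i^k\ge\frac\beta2\lambda_i^{K'+1}-\beta\lambda^0.$$

*Proof.* The index $i$ is dropped, and iterations are written as subscripts. Let

$$a_k:=a_i(y^k),\quad r_k:=\|y^k\|_i^2,\quad\sigma_k:=\|y^k-y^{k-1}\|_i^2,\quad d_k:=\lambda_{k+1}-\lambda_k,$$

so that $a_0=r_0=d_0=0$. Write $\Delta a_k:=a_k-a_{k-1}$ and $\Delta r_k:=r_k-r_{k-1}$. Lemma 2 gives $|a_k|\le\alpha$ and $0\le r_k\le\alpha$. The Cauchy–Schwarz inequality gives

$$|\Delta a_k|\le\sqrt{\alpha\sigma_k},\qquad|\Delta r_k|\le2\sqrt{\alpha\sigma_k}.\tag{12}$$

By (9), for $k\ge1$,

$$\beta\ln(\lambda_{k+1}/\lambda_k)=a_k+\Delta a_k-\Delta r_k.\tag{13}$$

The right-hand side is at most $4\alpha=\beta/10$ in absolute value. Consecutive weights therefore differ by a factor less than $1.11$.

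Let $P_k:=2\lambda_k\langle y^k,y^k-y^*\rangle_i$. Since $2\langle y^{k-1},y^k-y^{k-1}\rangle_i=\Delta r_k-\sigma_k$, it holds that

$$R_k=P_k-P_{k-1}+\lambda_ka_k-\lambda_{k-1}\Delta r_k+\lambda_{k-1}\sigma_k.\tag{14}$$

Substituting (13) verifies the identity

$$
\begin{aligned}
\lambda_ka_k-\lambda_{k-1}\Delta r_k={}&\beta\lambda_{k+1}\ln\frac{\lambda_{k+1}}{\lambda_k}-(\lambda_{k+1}a_k-\lambda_ka_{k-1})\\
&-d_k(\Delta a_k-\Delta r_k)+d_{k-1}\Delta r_k.
\end{aligned}\tag{15}
$$

Taylor's theorem, applied to $\lambda\mapsto\lambda\ln(\lambda/\lambda_k)$, gives

$$\lambda_{k+1}\ln\frac{\lambda_{k+1}}{\lambda_k}\ge d_k+\frac{d_k^2}{3\lambda_k}.$$

By (12), Young's inequality and $\lambda_k\le1.11\lambda_{k-1}$,

$$|d_k(\Delta a_k-\Delta r_k)|\le\frac{\lambda_{k-1}\sigma_k}2+\frac{5\alpha d_k^2}{\lambda_k},\qquad|d_{k-1}\Delta r_k|\le\frac{\lambda_{k-1}\sigma_k}2+\frac{2\alpha d_{k-1}^2}{\lambda_{k-1}}.$$

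Insert these three bounds into (14) and (15), and sum over $k$. The terms in $\sigma_k$ cancel, and

$$\sum_{k=1}^{K'}R_k\ge P_{K'}-\lambda_{K'+1}a_{K'}+\beta(\lambda_{K'+1}-\lambda^0)+\Big(\frac\beta3-7\alpha\Big)\sum_{k=1}^{K'}\frac{d_k^2}{\lambda_k}.$$

The last term is non-negative because $\beta=40\alpha$. Since $z(z-z^*)\ge-1/4$ whenever $|z^*|\le1$, it holds that $P_{K'}\ge-\alpha\lambda_{K'}/2\ge-\alpha\lambda_{K'+1}$. The sum is thus at least $(\beta-2\alpha)\lambda_{K'+1}-\beta\lambda^0$. □

**Theorem 2.** *Under Assumptions 1–3, for every $\eta\in(0,1]$ and $\epsilon>0$, there is an algorithm with tolerance $\eta$ and expected cost at most $J^*+\epsilon$ that uses at most*

$$\exp\big(c\,\eta^{-1}\log^2T\,\log^2Z\big)$$

*operations on every run, where $Z=2nT(1+L/\epsilon)$ and $c$ is an absolute constant.*

*Proof.* For $\eta<1/T$, the bound $Z^{O(T)}$ for tolerance zero suffices. Otherwise, the algorithm of Section 4.2 is used. Its tolerance is $\eta$ by (10).

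Let $K_i\in\{1,\dots,K\}$ be the last iteration at which index $i$ is active. It exists because $\lambda^0<\Lambda$, and $i$ is active exactly at iterations $1,\dots,K_i$. Sum Lemma 4 over $k$, apply Lemma 5 on each path with $K'=K_i$, and divide by $K$. By the convexity of $C$,

$$\mathbb E\,C(\bar y)+\frac\beta{2K}\,\mathbb E\sum_i\lambda_i^{K_i+1}\le\mathbb E\,C(y^*)+\frac12+\frac{2nT\beta\lambda^0}K=\mathbb E\,C(y^*)+1.\tag{16}$$

Let $\mathcal E$ be the event that $a_i(\bar y)>\eta$ for some $i$. For such an $i$, it holds that $\lambda_i^{K_i+1}\ge\Lambda$. If $K_i<K$, this follows from the definition of $K_i$. If $K_i=K$, then (9) and (7) give

$$\beta\ln\big(\lambda_i^{K+1}/\lambda^0\big)\ge K\eta-2\alpha\ge\beta\ln(4nT^3L\beta)=\beta\ln(\Lambda/\lambda^0).$$

The second term on the left of (16) is therefore at least $20\alpha LT^2\,\mathbb P(\mathcal E)$.

Outside $\mathcal E$, no clipping occurs in (10), so $x_t=x_t(\bar y)$ for all $t$. On $\mathcal E$, clipping changes each residual by at most $\alpha$, so Assumption 2 gives $\|x_t-x_t(\bar y)\|\le\alpha T$. By Lemma 2 and Assumption 1, the expected cost of the output is at most

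$$\mathbb E\,C(\bar y)+\alpha LT^2\,\mathbb P(\mathcal E)\le\mathbb E\,C(y^*)+1.$$

The algorithm does not depend on $y^*$. Taking the infimum over feasible policies gives the bound $J^*+1$.

It remains to count operations. Since $\eta\ge1/T$, the quantities $S$, $K$, $\Lambda$ and $1/\delta$ are polynomial in $Z$. The subproblems of (8) satisfy the hypotheses of Lemma 3 with $\Gamma=LT+10nT\Lambda\alpha$ and $\delta'=\delta/S$. Given a path of $\Xi^{k-1}$, the weights and one subgradient cost $Z^{O(1)}$ operations.

Let $M_k$ bound the cost of simulating one stage of $\Xi^k$, with $M_0=1$. Lemma 3 gives

$$M_k\le M_{k-1}+S\big(M_{k-1}+Z^{O(1)}\big)Z^{O(D)}\le Z^{O(D)}M_{k-1}.$$

The whole run thus costs $Z^{O(DK)}$ operations. Finally, $D=O(\log T)$ and $K=O(\eta^{-1}\log T\,\log Z)$. □

## B Lower Bounds

The construction applies Shamir's secret sharing [18] recursively, and checks it at random points as in the sum-check protocol of Lund, Fortnow, Karloff & Nisan [13]. A policy must record its claims about the secrets in the state. Holding a claim uses the whole ramp limit in one direction, so only the augmentation is available for revising it.

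**Theorem 3.** *Let $d,m\ge1$ be integers, and suppose that*

$$T\ge(d+1)m^d,\qquad n\ge100d^3,\qquad0\le\eta\le\frac m{2d}.$$

*Consider an algorithm that has tolerance $\eta$ and expected cost at most $J^*+1/8$ on every ramp-constrained problem with $T$ stages, $n$ state variables and $L=1$. On some run, it makes at least $(n/(64d^3))^{d/2}$ simulator calls.*

*Proof.* By Bertrand's postulate, there is a prime $q$ with $\frac12\sqrt{n/d}\le q\le\sqrt{n/d}$. In particular, $q\ge5$. Let $\kappa:=\lfloor(q-1)/(4d)\rfloor$. Then $\kappa+1\ge q/(4d)$, so $(\kappa+1)^d\ge(n/(64d^3))^{d/2}$. Suppose that the algorithm always makes fewer than $(\kappa+1)^d$ calls. All polynomials below are over the field $\mathbb F_q$ and have degree at most $\kappa$.

*Exogenous process.* Consider the tree of words of length at most $d$ over $\mathbb F_q\setminus\{0\}$. A labeling $\zeta$ of its nodes by elements of $\mathbb F_q$ is *valid* if each internal node $\omega$ has a polynomial $p_\omega$ with $p_\omega(0)=\zeta_\omega$ and $p_\omega(i)=\zeta_{\omega i}$ for all $i\ne0$. The valid labelings form a vector space, and each of them defines an instance as follows.

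Let $H_j:=m^{d+1-j}$ and $\tau_j:=H_1+\dots+H_j$ for $1\le j\le d+1$, with $\tau_0:=0$. Then $\tau_{d+1}=\tau_d+1\le T$. For $1\le j\le d$, stage $\tau_j+1$ reveals an independent uniform element $i_j$ of $\mathbb F_q\setminus\{0\}$. Let $\zeta_j$ be the label of the word $i_1\cdots i_j$, so that $\zeta_0$ is the root label. Stage $\tau_{d+1}$ also reveals $\zeta_d$. Nothing else is revealed, so each simulator call discloses at most one leaf label.

*Costs.* Let $x_0=0$. There is one coordinate $x(j,i,a)$ for each $1\le j\le d$, $i\neq0$ and $a\in\mathbb F_q$, and the remaining coordinates are unused. Define

$$X^j_t(i,a):=1-\frac{x_t(j,i,a)+t}{2H_j}.$$

These entries start at one. In one stage, a feasible policy can hold an entry fixed or lower it by up to $1/H_j$. A policy with tolerance $\eta$ can raise it by at most $\eta/(2H_j)$.

For a polynomial $p$, let $e_p$ be the indicator vector of $p(0)$, and let $E_p(i,a)$ be the indicator of $p(i)=a$. The only nonzero costs are

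$$
\begin{aligned}
c_1&:=\operatorname{dist}\big(X^1_{\tau_1},\ \operatorname{conv}\{E_p\}\big),\\
c_j&:=\operatorname{dist}\big((X^{j-1}_{\tau_j}(i_{j-1},\cdot),X^j_{\tau_j}),\ \operatorname{conv}\{(e_p,E_p)\}\big),\qquad2\le j\le d,\\
c_{d+1}&:=\big|1-X^d_{\tau_{d+1}}(i_d,\zeta_d)\big|,
\end{aligned}
$$

where $c_j$ is paid at stage $\tau_j$ and distances are in the maximum norm. They are convex and $1$-Lipschitz in the current state. As functions of the state and the history, they are the same for all labelings.

It holds that $J^*=0$. Indeed, let $p$ be the polynomial of the node $i_1\cdots i_{j-1}$. During stages $\tau_{j-1}+1,\dots,\tau_j$, a feasible policy can lower $X^j$ to $E_p$, and it can hold $X^j$ fixed at all other stages. Every cost is then zero.

*Secrecy of the root label.* For any set of fewer than $(\kappa+1)^d$ leaves, there is a valid labeling that vanishes on the set and has root label one. This is shown by induction on the height $h$ of the tree, the case $h=0$ being trivial. At most $\kappa$ children of the root have $(\kappa+1)^{h-1}$ or more leaves of the set below them. Let $p(z)$ be the product of $1-z/i$ over these children $i$, and label their subtrees by zero. Label the subtree of every other child $i$ by $p(i)$ times the labeling given by the induction hypothesis.

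Now draw the valid labeling uniformly at random, and fix all other randomness. The labelings consistent with what the algorithm has seen by stage $\tau_1$ are those with prescribed values on fewer than $(\kappa+1)^d$ leaves. This set is invariant under adding multiples of the labeling just constructed. Hence $\zeta_0$ is uniform and independent of $X^1_{\tau_1}$.

*Expected cost.* For $1\le j\le d$, let $\mu_j$ be a mixture of polynomials that attains the distance $c_j$, with ties broken by least Euclidean norm. Let $g_j:=\mu_j\{p:p(0)=\zeta_{j-1}\}$, and set $g_{d+1}:=1$. By the previous paragraph, $\mathbb Eg_1=1/q$.

A polynomial with $p(0)\ne\zeta_{j-1}$ agrees with the polynomial of the node $i_1\cdots i_{j-1}$ at no more than $\kappa$ points. The element $i_j$ is independent of the labeling and of everything that occurs up to stage $\tau_j$. Therefore,

$$\mathbb E\,X^j_{\tau_j}(i_j,\zeta_j)\le\mathbb Eg_j+\frac\kappa{q-1}+\mathbb Ec_j.$$

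During the next $H_{j+1}$ stages, this entry rises by at most $\eta H_{j+1}/(2H_j)=\eta/(2m)$. The definition of $c_{j+1}$ gives $g_{j+1}\le X^j_{\tau_{j+1}}(i_j,\zeta_j)+c_{j+1}$. Combining these bounds for $j=1,\dots,d$ gives

$$1\le\frac1q+\frac{d\kappa}{q-1}+\frac{d\eta}{2m}+2\,\mathbb E\sum_{j=1}^{d+1}c_j\le\frac15+\frac14+\frac14+2\,\mathbb E\sum_{j=1}^{d+1}c_j.$$

For some labeling, the expected cost is thus at least $3/20>1/8$. This is a contradiction. □

**Corollary 2.** *For $n\ge T^4$ and sufficiently large $T$, an algorithm as in Theorem 3 needs*

1. *$n^{\Omega(\min\{T,1/\eta\})}$ simulator calls if $0\le\eta\le1/2$;*
2. *$n^{\Omega(\log T/\log\log T)}$ simulator calls if $0\le\eta\le\ln T$;*
3. *$n^{\Omega(k)}$ simulator calls if $0\le\eta\le T^{1/k}$, for a fixed integer $k\ge2$.*

*Proof.* For $d<T$ and $T\ge4096$, the bound of Theorem 3 is at least $n^{d/16}$. For the first statement, take $m=1$ and $d=\min\{T-1,\lfloor1/(2\eta)\rfloor\}$. For the second, take $d=\lfloor\ln T/(3\ln\ln T)\rfloor$ and $m=\lfloor\ln^2T\rfloor$, so that $m^d\le T^{2/3}$. For the third, take $d=k-1$ and $m=\lceil2dT^{1/k}\rceil$. In each case, the hypotheses of Theorem 3 hold for large $T$. □
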